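\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb R}

\title{\bf Monotone Shadows of Maps With Generalized Monotonicity and of Their Newton-Fixed Point Homotopies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A map $f:\R^n\to\R^n$ is generalized monotone if it satisfies the monotonicity inequality for all pairs of points at distance at least $\delta$. We prove that every such map is a maximal monotone operator $T$ evaluated with an error of at most $18\delta$ in the argument. The constant is independent of the dimension and of the norm, and no regularity of $f$ is needed. Moreover, one operator $T$ governs all Newton-fixed point homotopies of $f$: their zero sets lie in tubes of radius $18\delta$ around the corresponding paths of $T$. The existence of such tubes characterizes generalized monotonicity. The same bound holds for complementarity problems and their regularized smoothing homotopies. For gradient maps the best universal bound for the error in the argument is $\delta$. For maps defined on finite subsets of $\R^3$ there is no bound.
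\end{abstract}

\section{Introduction}
Given $f:\R^n\to\R^n$, the NCP (Nonlinear Complementarity Problem) asks for a vector $x$ with
\begin{equation}\label{ncp}
x\ge0,\quad f(x)\ge0,\quad x^Tf(x)=0.
\end{equation}
Billups and Watson \cite{BW} and Billups \cite{B} treated complementarity problems by probability-one homotopies. Jong and Kim \cite{JK} introduced the NFPH (Newton-Fixed Point Homotopy), which contains a positive definite matrix as a free parameter. They studied its zero curves for strictly feasible problems under the condition
\begin{equation}\label{gm}
(x-x')^T(f(x)-f(x'))\ge0\quad\text{whenever }\|x-x'\|\ge\delta,
\end{equation}
which they call generalized monotonicity. We call $\delta>0$ the threshold. The condition allows violent oscillation, multiple isolated solutions and folds in the zero curves. How far can such a map, with all its homotopies, be from a monotone one?

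Several neighbouring questions have been studied. Hyers and Ulam \cite{HU} proved that an approximately convex function on $\R^n$ is uniformly close to a convex function, and Casini and Papini \cite{CP} showed that the constant must depend on $n$. P\'ales \cite{P} obtained decompositions of approximately convex and approximately monotone functions of one variable. In one variable our question is easy too, since the increasing function $g(y)=\sup_{x\le y-\delta/2}f(x)$ satisfies $g(x-\delta/2)\le f(x)\le g(x+\delta/2)$. Alizadeh, Iusem and Sosa \cite{AIS} showed that operators which are monotone outside a bounded set are premonotone. Condition \eqref{gm} with right-hand side $\kappa\|x-x'\|^2$, $\kappa>0$, is standard for drifts of diffusions, see Eberle \cite{E}. The closest result known to us is in that setting. For a semiconvex potential whose drift is dissipative at large distances, Lu \cite{L} couples the Langevin diffusion, at uniformly bounded distance, with the diffusion of a strongly convex potential. Under \eqref{gm} alone there is no potential, no one-sided Lipschitz bound and no margin $\kappa$ to absorb an approximation error.

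In this paper we show that \eqref{gm} nevertheless produces a maximal monotone operator $T$, with nonempty values everywhere, such that
\[
(x-y)^T(f(x)-v)\ge0\quad\text{whenever }v\in T(y),\ \|x-y\|>18\delta .
\]
Section 2 constructs $T$ and deduces that $f(x)\in T(h(x))$ with $\|h(x)-x\|\le18\delta$. Section 3 applies $T$ to the NFPH for nonlinear systems and for NCP. Section 4 gives examples which show the limits of the result.

\section{Monotone shadow for nonlinear system}
Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^n$ and $|\cdot|$ is the Euclidean norm. We use the following classical facts, due mainly to Minty and Rockafellar.

\begin{thm}[{\cite[Chapter 12]{RW}}]\label{facts}
Every monotone operator on $\R^n$ has a maximal monotone extension. Let $U$ be maximal monotone.

(i) The graph of $U$ is closed. For every symmetric positive definite matrix $A$, the operator $(U+A)^{-1}$ is a single-valued continuous map on $\R^n$.

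(ii) If $V$ is maximal monotone with domain $\R^n$, for instance a continuous monotone map, then $U+V$ is maximal monotone.

(iii) The domain of $U$ contains the interior of its convex hull, and $U$ is locally bounded on this interior.
\end{thm}

\subsection{Existence of the shadow}
\begin{defn}
A maximal monotone operator $T$ with domain $\R^n$ is called an \emph{$r$-shadow} of $f:\R^n\to\R^n$ if
\begin{equation}\label{sh}
(x-y)^T(f(x)-v)\ge0\quad\text{whenever }v\in T(y),\ \|x-y\|>r .
\end{equation}
\end{defn}

Finding a shadow amounts to solving infinitely many linear inequalities. The dual objects are networks of cables in equilibrium under tension. This duality between monotone fields and cable networks is known in mechanics, see Bouchitt\'e, Mattei, Milton and Seppecher \cite{BMMS}. The difficulty here is that \eqref{gm} says nothing about short cables. The first lemma bounds the loss on a short pair by the gain on two long pairs, using the star-triangle identity of network theory. The second lemma shows that an equilibrium with long anchor cables always contains enough long pairs.

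Put $q(x,x')=(x-x')^T(f(x)-f(x'))$ and $q^{\pm}=\max\{\pm q,0\}$.

\begin{lem}\label{three}
If $f$ satisfies \eqref{gm}, then for all $x,x',z\in\R^n$
\begin{equation}\label{tri}
(\|z-x\|-3\delta)\,q^-(x,x')\le3\delta\,\bigl(q^+(x,z)+q^+(x',z)\bigr).
\end{equation}
\end{lem}
\begin{proof}
We may assume that $q(x,x')<0$ and $\|z-x\|>3\delta$. Then $\|x-x'\|<\delta$. Let $o=(x+x')/2$ and $D=\|z-o\|$, so that $D>\|z-x\|-\delta/2>5\delta/2$. Put
\[
s=\frac{3\delta}{2D}\in(0,1),\qquad p=(1-s)o+sz .
\]
Since $\|p-o\|=3\delta/2$ and $\|p-z\|=D-3\delta/2$, the point $p$ is at distance more than $\delta$ from each of $x,x',z$.

For any convex combination $p=\sum c_ip_i$ we have
\[
\sum_ic_i\,q(p_i,p)=\sum_ic_i(p_i-p)^Tf(p_i)=\sum_{i<j}c_ic_j\,q(p_i,p_j).
\]
Apply this to $x,x',z$ with weights $\frac{1-s}2,\frac{1-s}2,s$. The left side is nonnegative by \eqref{gm}, and so
\[
(1-s)\,q^-(x,x')\le2s\,\bigl(q(x,z)+q(x',z)\bigr).
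\]
Multiplying by $D$ gives \eqref{tri}, because $2sD=3\delta$ and $(1-s)D>\|z-x\|-2\delta$.
\end{proof}

\begin{lem}\label{net}
Let $f$ satisfy \eqref{gm}. For $i,j=1,\dots,N$ let $w_{ij}=w_{ji}\ge0$, $m_i\ge0$ and $x_i,y_i\in\R^n$ be such that, for every $i$,
\begin{equation}\label{eq}
\|x_i-y_i\|=18\delta,\qquad \sum_jw_{ij}(y_i-y_j)=m_i(x_i-y_i).
\end{equation}
Then $\sum_im_i(x_i-y_i)^Tf(x_i)\ge0$.
\end{lem}
\begin{proof}
The components of the graph with edges $\{w_{ij}>0\}$ can be treated separately. So we assume that this graph is connected and that some $m_i$ is positive. Let $L$ be its Laplacian, $(L\xi)_i=\sum_jw_{ij}(\xi_i-\xi_j)$, and let $M=\operatorname{diag}(m_i)$. The matrices $L+M$ and $L+2M$ are symmetric positive definite with nonpositive off-diagonal entries. Hence
\[
G=(L+M)^{-1},\qquad H=(L+2M)^{-1}
\]
are symmetric and have nonnegative entries. Put $R=GM$ and $Q=2HM$. Since $L$ annihilates constant vectors, $R$ and $Q$ are nonnegative matrices with row sums $1$. Also $MR$ and $MQ$ are symmetric, and the identity $G-H=HMG$ gives
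\begin{equation}\label{res}
2R=Q+QR .
\end{equation}

First, we show that each row of $Q$ reaches far on average. Let the matrices act on the lists ${\bf x}=(x_i)$ and ${\bf y}=(y_i)$. By \eqref{eq}, ${\bf y}=R{\bf x}$. Then \eqref{res} gives $2{\bf y}=Q{\bf x}+Q{\bf y}$, that is,
\[
Q{\bf x}-{\bf x}=({\bf y}-{\bf x})+\tfrac12Q({\bf x}-{\bf y}).
\]
Every entry of the first term on the right has norm $18\delta$, and every entry of the second has norm at most $9\delta$. Therefore
\begin{equation}\label{far}
\sum_kQ_{ik}\|x_k-x_i\|\ge\|(Q{\bf x})_i-x_i\|\ge9\delta\qquad\text{for every }i.
\end{equation}

Second, we compare the two sums
\[
E^{\pm}=\sum_{i,j}m_iR_{ij}\,q^{\pm}(x_i,x_j).
\]
Write \eqref{tri} for $(x,x',z)=(x_i,x_j,x_k)$, multiply it by $m_iR_{ij}Q_{ik}$ and sum over $i,j,k$. By \eqref{far}, the left side is at least $6\delta E^-$. On the right side we use
\[
\sum_jm_iR_{ij}Q_{ik}=m_iQ_{ik},\qquad
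\sum_im_iR_{ij}Q_{ik}=\sum_im_kQ_{ki}R_{ij}=m_k(QR)_{kj}.
\]
As $q^+$ is symmetric, the right side equals
\[
3\delta\sum_{i,j}m_i(Q+QR)_{ij}\,q^+(x_i,x_j)=6\delta E^+
\]
by \eqref{res}. Thus $E^-\le E^+$.

Finally, ${\bf y}=R{\bf x}$ and the symmetry of $MR$ give
\[
\sum_im_i(x_i-y_i)^Tf(x_i)=\sum_{i,j}m_iR_{ij}(x_i-x_j)^Tf(x_i)=\tfrac12(E^+-E^-)\ge0.\qedhere
\]
\end{proof}

\begin{thm}\label{main}
Let $f:\R^n\to\R^n$ be any map.

(i) If $f$ satisfies \eqref{gm}, then $f$ has an $18\delta$-shadow.

(ii) If $f$ has an $r$-shadow, then $f$ satisfies \eqref{gm} for every $\delta>2r$.
\end{thm}
\begin{proof}
(i) Put $r=18\delta$. Consider the following inequalities in unknown vectors $v_y\in\R^n$, one for each $y\in\R^n$:
\begin{align}
(y'-y)^T(v_y-v_{y'})&\le0&&(y,y'\in\R^n),\label{l1}\\
(p-y)^Tv_y&\le(p-y)^Tf(p)&&(\|p-y\|>r).\label{l2}
\end{align}

First, every finite subsystem is solvable. Otherwise Farkas' lemma gives a finite set $Y$ and finitely many multipliers $w_{yy'}=w_{y'y}\ge0$ and $c_{yp}\ge0$, where $y,y'\in Y$ and $\|p-y\|>r$, such that
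\begin{gather}
\sum_{y'}w_{yy'}(y-y')=\sum_pc_{yp}(p-y)\qquad(y\in Y),\label{f1}\\
\sum_{y,p}c_{yp}(p-y)^Tf(p)<0 .\label{f2}
\end{gather}
We turn these data into a network as in Lemma \ref{net}. Each $y\in Y$ gives a node $i$ with $y_i=y$, $m_i=0$ and an arbitrary $x_i$ at distance $r$ from $y$. These nodes are joined with the weights $w_{yy'}$. Each pair $(y,p)$ gives one further node $i$. Writing $d=\|p-y\|$, we set
\[
x_i=p,\qquad y_i=p+\frac rd\,(y-p),\qquad m_i=\frac{d}{r}\,c_{yp},
\]
and join this node only to the node of $y$, with weight $w=c_{yp}\,d/(d-r)$. Different nodes are allowed to have the same position. We have
\[
w(y_i-y)=c_{yp}(p-y)=m_i(x_i-y_i).
\]
This is \eqref{eq} at the further nodes, and together with \eqref{f1} it gives \eqref{eq} at the nodes of $Y$. The sum in Lemma \ref{net} is the left side of \eqref{f2}, a contradiction.

Second, the whole system is solvable. Let $e_1,\dots,e_n$ be the standard basis. For fixed $y$, the inequalities \eqref{l2} with $p=y\pm2re_k/\|e_k\|$ confine $v_y$ to a compact box $C_y$, which is nonempty by the first step. Each inequality of the system defines a closed subset of the compact space $\prod_yC_y$. Finitely many of these subsets have a common point: apply the first step after adding the box inequalities for the unknowns involved. Hence all of them have a common point $(v_y)$.

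By \eqref{l1} the map $y\mapsto v_y$ is monotone. Let $T$ be a maximal monotone extension of it. If $v\in T(y)$ and $\|x-y\|>r$, choose $y'\ne y$ on the segment from $y$ to $x$ with $\|x-y'\|>r$. Monotonicity of $T$ and \eqref{l2} give
\[
(x-y)^Tv\le(x-y)^Tv_{y'}\le(x-y)^Tf(x).
\]
So $T$ is an $r$-shadow.

(ii) Let $\|x-x'\|>2r$, $y=(x+x')/2$ and $v\in T(y)$. Adding the inequalities \eqref{sh} for $x$ and for $x'$ gives $q(x,x')\ge0$.
\end{proof}

\begin{rem}
Theorem \ref{main} also holds for $f:X\to X^*$, where $X$ is any real Banach space. Only (i) needs a further argument. For each finite-dimensional subspace $E$, solve \eqref{l1}--\eqref{l2} for the map $x\mapsto f(x)|_E$ on $E$. The solution satisfies
\[
\langle f(y-z),z\rangle\le\langle v^E_y,z\rangle\le\langle f(y+z),z\rangle\qquad(y,z\in E,\ \|z\|>r).
\]
A limit along an ultrafilter refining the order filter of these subspaces gives linear functionals $v_y$ on $X$ which satisfy the whole system. If $f$ is locally bounded, then each $v_y$ is bounded above on a ball. It thus belongs to $X^*$, and the proof ends as before.

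Local boundedness follows by the argument of Borwein and Fitzpatrick \cite{BF}. The function $\Psi(p)=\sup_{\|x-x_0\|\le1}\langle f(x),p-x\rangle$ is convex and lower semicontinuous. By \eqref{gm} it is finite for $\|p-x_0\|\ge1+\delta$. So it is finite everywhere, hence continuous. If $\Psi\le K$ on the ball of radius $2\eta\le2$ about $x_0$, then $\|f(x)\|\le K/\eta$ for $\|x-x_0\|\le\eta$.
\end{rem}

\subsection{Comparison of the zero sets}
One shadow serves for all monotone perturbations of $f$ at once.

\begin{thm}\label{zeros}
Let $T$ be an $r$-shadow of $f$ and let $S$ be any maximal monotone operator. Put
\[
Z_f=\{x\mid0\in f(x)+S(x)\},\qquad Z_T=\{y\mid0\in T(y)+S(y)\}.
\]

(i) For every $x\in Z_f$ there is $y\in Z_T$ with $\|x-y\|\le r$.

(ii) If $f$ is continuous, then for every $y\in Z_T$ there is $x\in Z_f$ with $\|x-y\|\le r$.
\end{thm}
\begin{proof}
(i) Let $\varepsilon>0$. By Theorem \ref{facts} there are $y_\varepsilon$ and $v_\varepsilon\in T(y_\varepsilon)$ with $\varepsilon(x-y_\varepsilon)-v_\varepsilon\in S(y_\varepsilon)$. Since $-f(x)\in S(x)$, monotonicity of $S$ gives
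\[
(x-y_\varepsilon)^T(f(x)-v_\varepsilon)\le-\varepsilon|x-y_\varepsilon|^2 .
\]
Hence $\|x-y_\varepsilon\|\le r$ by \eqref{sh}. The graph of $T+S$ is closed, so any accumulation point of $y_\varepsilon$ as $\varepsilon\to0$ lies in $Z_T$.

(ii) Take $v\in T(y)$ with $-v\in S(y)$. For $\varepsilon>0$ and $\tau\in[0,1]$ put
\begin{gather*}
f_\tau(x)=\tau f(x)+(1-\tau)v+(1-\tau+\tau\varepsilon)(x-y),\\
\Theta_\tau(x)=(I+S)^{-1}(x-f_\tau(x)).
\end{gather*}
The map $\Theta$ is continuous in $(\tau,x)$, and $\Theta_0$ is the constant $y$. A fixed point $x$ of $\Theta_\tau$ satisfies $-f_\tau(x)\in S(x)$, and so
\[
\tau(x-y)^T(f(x)-v)+(1-\tau+\tau\varepsilon)|x-y|^2\le0 .
\]
By \eqref{sh} this forces $\|x-y\|\le r$. By homotopy invariance of the Brouwer degree, $\Theta_1$ has a fixed point $x_\varepsilon$. It satisfies $\|x_\varepsilon-y\|\le r$ and $-f(x_\varepsilon)-\varepsilon(x_\varepsilon-y)\in S(x_\varepsilon)$. Any accumulation point as $\varepsilon\to0$ lies in $Z_f$.
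\end{proof}

\begin{cor}\label{factor}
Let $f:\R^n\to\R^n$ satisfy \eqref{gm}. Then there are a maximal monotone operator $T$ and a map $h:\R^n\to\R^n$ such that
\begin{equation}\label{fac}
f(x)\in T(h(x)),\qquad\|h(x)-x\|\le18\delta\qquad(x\in\R^n).
\end{equation}
Moreover, for every $\varepsilon>0$ we can write $f=g\circ\tilde h$, where $g:\R^n\to\R^n$ is continuous and monotone and $\|\tilde h(x)-x\|\le18\delta+\varepsilon$ for all $x$.
\end{cor}
\begin{proof}
Let $T$ be an $18\delta$-shadow. For fixed $x$, Theorem \ref{zeros}(i) with the constant operator $S\equiv-f(x)$ gives $h(x)$.

Next let $\psi(u)=\eta u/\sqrt{1+|u|^2}$, with $\eta>0$ so small that $\|\psi(u)\|\le\varepsilon$ for all $u$. The operator $g=(T^{-1}+\psi)^{-1}$ is maximal monotone. It is at most single-valued because $\psi$ is strictly monotone. Its domain contains $y+\psi(v)$ whenever $v\in T(y)$, so the convex hull of the domain is $\R^n$. By Theorem \ref{facts}, $g$ is defined everywhere, is locally bounded and has closed graph. Hence it is continuous. Take $\tilde h(x)=h(x)+\psi(f(x))$.
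\end{proof}

\begin{rem}
Let $\kappa\ge0$ and suppose that $q(x,x')\ge\kappa|x-x'|^2$ for $|x-x'|\ge\delta$. Adding $\kappa I$ to a shadow of $f-\kappa I$ gives a Euclidean $18\delta$-shadow $T$ of $f$ with the same modulus $\kappa$ at all distances. Let $x(t)$ and $y(t)$ be absolutely continuous solutions of $\dot x=-f(x)+p(t)$ and $\dot y\in-T(y)+p(t)$ with $x(0)=y(0)$. By \eqref{sh}, $|x(t)-y(t)|$ cannot increase while it exceeds $18\delta$, so it never exceeds $18\delta$. This is a comparison of the kind used in \cite{L}, with a bound which depends on $\delta$ alone.
\end{rem}

\section{Homotopies for nonlinear system and NCP}
For a starting point $a$ and a symmetric positive definite matrix $A$, the NFPH of \cite{JK} for the system $f(x)=0$ is
\begin{equation}\label{nfph}
\begin{split}
\rho_a(\lambda,x)&=\lambda f(x)+(1-\lambda)\bigl(f(x)-f(a)+A(x-a)\bigr)\\
&=f(x)+(1-\lambda)A(x-b),\qquad b=a+A^{-1}f(a).
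\end{split}
\end{equation}
For a maximal monotone operator $T$ and $\lambda\in[0,1)$, let $y_a(\lambda)$ be the unique solution of
\begin{equation}\label{path}
0\in T(y)+(1-\lambda)A(y-b).
\end{equation}
The freedom in the choice of $A$ makes the following comparison an equivalence.

\begin{thm}\label{tube}
Let $f:\R^n\to\R^n$, and let $T$ be maximal monotone with domain $\R^n$. Then $T$ is an $r$-shadow of $f$ if and only if
\begin{equation}\label{tb}
\rho_a(\lambda,x)=0\quad\Longrightarrow\quad\|x-y_a(\lambda)\|\le r
\end{equation}
for all $A$, $a$, $x$ and $\lambda\in[0,1)$. Consequently, $f$ is generalized monotone if and only if \eqref{tb} holds for some such $T$ and some $r$. Under \eqref{gm} one can take $r=18\delta$.
\end{thm}
\begin{proof}
If $T$ is an $r$-shadow, apply Theorem \ref{zeros}(i) with $S(x)=(1-\lambda)A(x-b)$.

Conversely, suppose that \eqref{sh} fails for some $x$, $y$ and $v\in T(y)$. Put $s=x-y$ and $d=v-f(x)$. Then $\|s\|>r$ and $s^Td>0$. The BFGS matrix
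\[
A=I-\frac{ss^T}{s^Ts}+\frac{dd^T}{s^Td}
\]
is symmetric positive definite and satisfies $As=d$. Take $a=x$. Then $\rho_a(0,x)=0$. Also $v+A(y-b)=d-As=0$, so $y_a(0)=y$ and \eqref{tb} fails. The last assertions follow from Theorem \ref{main}.
\end{proof}

\begin{rem}
The tube contains all zeros of $\rho_a$ with $\lambda<1$, for every starting point. Suppose that $f$ is continuous, satisfies \eqref{gm} and has a zero, and let $T$ be an $18\delta$-shadow. Then $T^{-1}(0)\ne\emptyset$ by Theorem \ref{zeros}. The path \eqref{path} is the Tikhonov path of $A^{-1}T$ for the inner product $u^TAv$. As $\lambda\to1$ it therefore converges to the projection of $b$ on the closed convex set $T^{-1}(0)$ in that inner product \cite[Chapter 23]{BC}. Thus every zero of $f$ reached by the NFPH is within $18\delta$ of this projection.
\end{rem}

We now turn to \eqref{ncp}. Let $z=(x,y)\in\R^{2n}$ and $\varphi_\mu(s,t)=s+t-\sqrt{(s-t)^2+4\mu^2}$, and let $\Phi_\mu(x,y)$ have the components $\varphi_\mu(x_i,y_i)$. With $\mu=\beta(1-\lambda)$ and $\beta>0$, the regularized smoothing homotopy of \cite{JK} is
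\begin{equation}\label{hn}
\begin{split}
\rho_a(\lambda,z)&=F^\mu(z)+(1-\lambda)\bigl(A(z-a)-F^\mu(a)\bigr),\\
F^\mu(z)&=\begin{pmatrix}f(x)-y+\mu x\\ \Phi_\mu(x,y)+\mu y\end{pmatrix}.
\end{split}
\end{equation}
We take $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ is symmetric positive definite and $A_2$ is positive diagonal. This includes $A=cI$ with $c>0$.

\begin{thm}\label{thncp}
Let $f$ be continuous and satisfy \eqref{gm}, and let $T$ be an $18\delta$-shadow of $f$.

(i) The problem \eqref{ncp} is solvable if and only if the monotone problem
\[
\xi\ge0,\quad v\in T(\xi),\quad v\ge0,\quad\xi^Tv=0
\]
is solvable. In that case the sets of solutions $x$ and $\xi$ are at Hausdorff distance at most $18\delta$.

(ii) Let $a\in\R^{2n}$ and $\lambda\in[0,1)$. Replace $f(x)$ by $T(x)$ in the equation $\rho_a(\lambda,z)=0$, keeping the constant vector $F^\mu(a)$. The resulting inclusion has exactly one solution $(\xi(\lambda),\eta(\lambda))$, and every zero $(x,y)$ of \eqref{hn} satisfies $\|x-\xi(\lambda)\|\le18\delta$.
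\end{thm}
\begin{proof}
For (i), apply Theorem \ref{zeros} with $S$ the normal cone operator of $\R^n_+$.

For (ii), the last $n$ equations have the form $\varphi_\mu(x_i,y_i)+\kappa_iy_i=c_i$, with constants $\kappa_i>0$ and $c_i$. Both partial derivatives of $\varphi_\mu$ are positive, since $\mu>0$. So the $i$th equation has a unique solution $y_i=-\sigma_i(x_i)$ for each $x_i\in\R$, and $\sigma_i$ is smooth and increasing. The first $n$ equations become $f(x)+S(x)=0$, where
\[
S(x)=(\sigma_i(x_i))_{i=1}^n+\mu x+(1-\lambda)A_1x+\text{const}.
\]
The map $S-\mu I$ is continuous and monotone. By Theorem \ref{facts}, $T+S$ has exactly one zero $\xi(\lambda)$. Theorem \ref{zeros}(i) gives the estimate.
\end{proof}

\section{Examples and the size of the constant}
The first example shows that the error in Corollary \ref{factor} has to be placed in the argument.

\begin{exa}
The function $f(x)=e^x(2+\sin4x)$ lies between $e^x$ and $3e^x$, so it satisfies \eqref{gm} with $\delta=\log3$. It decreases near $\pi/4$, and $f(x+\pi/2)=e^{\pi/2}f(x)$. Its drops are therefore unbounded, and $\sup|f-g|=\infty$ for every increasing function $g$.
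\end{exa}

For gradient maps the best constant in \eqref{fac} can be found exactly. The lower bound uses the simplex, as in the extremal case of Jung's theorem.

\begin{thm}\label{grad}
If $f=\nabla\phi$ satisfies \eqref{gm}, where $\phi\in C^1(\R^n)$, then \eqref{fac} holds with $\delta$ in place of $18\delta$. No bound $C\delta$ with $C<1$ is valid for all such maps, dimensions and norms.
\end{thm}
\begin{proof}
Fix $x$ and put $\phi_x(p)=\phi(p)-p^Tf(x)$. By \eqref{gm}, $\phi_x$ is nondecreasing along every ray from $x$ beyond distance $\delta$. So a minimizer $h(x)$ of $\phi_x$ on the ball $\|p-x\|\le\delta$ is a global minimizer. Adding $\phi_x(h(x))\le\phi_x(h(x'))$ and $\phi_{x'}(h(x'))\le\phi_{x'}(h(x))$ shows that the pairs $(h(x),f(x))$ form a monotone set. Let $T$ be a maximal monotone extension of this set.

For the lower bound, let $\Delta$ be a regular simplex whose vertices $s_0,\dots,s_n$ satisfy $\sum s_i=0$, $|s_i|=1$ and $s_i^Ts_j=-1/n$ for $i\ne j$. Use the norm with unit ball $\Delta-\Delta$, and fix $\delta>1$. Let $P$ be the Euclidean projection on $\Delta$. For $K\ge1$ put
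\[
f(x)=K(x-Px)-Px=\nabla\Bigl(\tfrac{K+1}2|x-Px|^2-\tfrac12|x|^2\Bigr).
\]
Write $u=Px-Px'$ and $w=x-x'-u$. Then $u^Tw\ge0$, and so
\[
q(x,x')=K|w|^2+(K-1)u^Tw-|u|^2\ge K|w|^2-4 .
\]
If $\|x-x'\|\ge\delta$, then $\|w\|\ge\delta-1$. Hence \eqref{gm} holds for large $K$.

Suppose that $f(s_i)=-s_i\in T(z_i)$ for all $i$, with $T$ monotone. Summing the monotonicity inequalities over all pairs gives $\sum_is_i^Tz_i\le0$. So $s_i^T(s_i-z_i)\ge1$ for some $i$. Since $s_i^T\zeta\le(1+1/n)\|\zeta\|$ for all $\zeta$, we get $\|s_i-z_i\|\ge n/(n+1)$. Let $\delta\to1$ and $n\to\infty$.
\end{proof}

Lemma \ref{three} evaluates $f$ at an auxiliary point inside a triangle. The last example shows that some use of the domain is unavoidable. The inequalities \eqref{gm} among the points to be moved do not suffice, even in a fixed dimension.

\begin{exa}
In Euclidean $\R^3$, for $k=1,\dots,2N$ put $t_k=k/(2N)$ and
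\[
\tau_k=(1,t_k,t_k^2)^T,\qquad
d_k=\begin{cases}(-\frac12,0,0)^T,&k\text{ odd},\\ 5N^4(t_k^2,-2t_k,1)^T,&k\text{ even}.\end{cases}
\]
Then $d_k^T\tau_l$ equals $-1/2$ for odd $k$ and $5N^4(t_k-t_l)^2$ for even $k$. Let $x_j=\sum_{k\le j}d_k$ and $u_j=\sum_{k\le j}\tau_k$ for $j=0,\dots,2N$. If $j\ge i+2$, then
\[
(x_j-x_i)^T(u_j-u_i)=\sum_{i<k,l\le j}d_k^T\tau_l\ge\frac{5N^4}{4N^2}-N^2>0 .
\]
If $j=i+1$, then either this product is $0$ or $|x_j-x_i|=1/2$. So the $x_j$ are distinct, and $f(x_j)=u_j$ defines a map on a finite set which satisfies \eqref{gm} with $\delta=1$.

Suppose that $u_j\in T(x_j+\eta_j)$ for all $j$, where $T$ is monotone and $|\eta_j|\le c$. Then $(d_k+\eta_k-\eta_{k-1})^T\tau_k\ge0$ for every $k$. Summation by parts gives
\[
\frac N2\le\eta_{2N}^T\tau_{2N}-\eta_0^T\tau_1-\sum_{k=1}^{2N-1}\eta_k^T(\tau_{k+1}-\tau_k)\le(2\sqrt3+\sqrt5)\,c .
\]
Hence $c\ge N/12$, which is unbounded. By Corollary \ref{factor}, for $N>216$ this map has no extension to $\R^3$ with threshold $1$.
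\end{exa}

\section{Conclusion}
A map on $\R^n$ is generalized monotone exactly when it has a monotone shadow. The infimum $\delta$ of its thresholds and the infimum $r$ of the radii of its shadows satisfy $\delta/2\le r\le18\delta$, in every dimension and every norm. For a continuous map, the shadow locates the solutions of the NCP and the zero sets of the homotopies \eqref{nfph} and \eqref{hn} up to distance $18\delta$ in the variable $x$. We have not determined the best universal constant in Theorem \ref{main}(i). By Theorems \ref{zeros} and \ref{grad} it lies between $1$ and $18$.

\end{document}
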